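\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Dimension-Free Compressed SGD: $\Theta(\log^2T)$ Bits per Sample for Online Learning of Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for compressed Stochastic Gradient Descent (SGD) with error feedback deteriorate with the ratio of the dimension $d$ to the number of symbols sent per iteration. We show that, for convex losses, $d$ can be replaced by $r\log^2T$. Here $T$ is the number of iterations and $r$ is the rank of the loss of a \emph{single} sample, which is one for a linear model. The algorithm re-sends sketches of past updates on all dyadic time scales, and \emph{scales} recent updates more than old ones. It accepts Armijo step-sizes, heterogeneous workers and data in arbitrary order. We also prove a matching lower bound for all communication protocols. In high dimension, the minimax regret for learning a Lipschitz linear model over a link of $B$ bits per sample is $\Theta\big(\sqrt{T(1+\log^2T/B)}\big)$. Thus one bit per sample costs only a factor $\log T$, and order $\log^2T$ bits per sample are necessary and sufficient to match uncompressed SGD.
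\end{abstract}

\section{Introduction}

A server must choose models $x_1,\dots,x_T\in\mathbb R^d$ for a stream of convex losses $f_1,\dots,f_T$ that only its workers can see. Its performance is measured by the regret
\begin{equation}\label{eq:regret}
\Reg(x^*)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).
\end{equation}
If the $f_t$ are independent samples of an objective $f$, such as a finite sum of training losses, then the average iterate $\bar x$ satisfies $E[f(\bar x)]-f(x^*)\le E[\Reg(x^*)]/T$. SGD controls \eqref{eq:regret} by sending $d$ numbers per sample. We ask how much communication its guarantees really require.

The usual way to save communication is to send $k$ coordinates and feed the error back into later messages \cite{seide,stich,karimireddy}. For non-smooth losses this multiplies the error bound by $\sqrt{d/k}$ \cite{karimireddy}. The compression ratio also appears in recent accelerated and tight analyses \cite{gao,thomsen}. Subramaniam, Magesh and Veeravalli \cite{smv} combined error feedback with the stochastic Armijo search of \cite{vaswani}. They observed that the Armijo step must be multiplied by a scaling factor $a$, and proved convergence under interpolation for $a$ of order $k/d$. Their bound on the number of iterations is therefore $d/k$ times the uncompressed one, which cancels the saving per iteration. Their experiments succeed with a constant $a$, which suggests that $d$ may be the wrong measure of difficulty.

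Dependence on $d$ is unavoidable if each message is formed from the current gradient and earlier messages only \cite{ratq,acmt}. It is also present in the online bounds of \cite{hoeven}. Dimension-free results are known in other settings. With exact gradients of one smooth function, shared random projections need a number of symbols governed by the Hessian \cite{core,omiya}, but every iteration then reads the whole dataset. For i.i.d.\ data and linear models, machines can pass on a randomly projected model, whose size grows with the sample size \cite{adfs}. Sketches have also been combined with error accumulation to recover large coordinates \cite{ivkin,fetch}. We know of no earlier method that keeps the regret of SGD on linear models, in every dimension, with polylogarithmic communication per sample.

\subsection*{Our Contributions}
Let $B$ be the number of symbols sent per iteration, let $r\ge1$ bound the rank of each individual loss, and put
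\begin{equation}\label{eq:Gamma}
\Gamma\triangleq1+\frac{r\log_2^2T}{B}.
\end{equation}
The sum of the losses may have full rank.
\begin{enumerate}
\item We propose Hierarchical Error Feedback with Scaling (HEFS). With Armijo step-sizes under interpolation, it admits a scaling factor of order $1/\Gamma$ in place of $k/d$. Once $B\ge r\log_2^2T$, its convex and strongly convex rates are the uncompressed ones up to constants.
\item For $G$-Lipschitz losses and comparators within distance $R$, HEFS has regret $O(RG\sqrt{T\Gamma})$ with $B$ \emph{bits} in each round, for every $B\ge1$ and every $d$.
\item We prove that both regret bounds are optimal up to constants in high dimension, including the factor $\log^2T$. The lower bound allows any encoder and any decoder.
\item We show that the time-dependent scaling in HEFS is essential. Without it the regret is $\Omega(T^{3/4})$ for fixed $B$.
\end{enumerate}

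Dyadic blocks come from the tree mechanism of differential privacy \cite{dwork,chan,kairouz}. There the noise level is fixed in advance. The error of a sketch instead grows with the vector being sent, and our scaling is what compensates for this. The lower bound rests on Hilbert's inequality, and its logarithm has the same origin as that of triangular truncation \cite{kp}.

\section{Preliminaries and Notation}

\subsection{Notation and Communication Model}
Throughout, $T=2^J$ with $J\ge1$, and $B$ is a positive integer. The server and the $N$ workers share a random seed. In round $t$ the server forms $x_t$ from the seed and the messages of earlier rounds. Worker $p$ then sees a convex loss $f_t^{(p)}:\mathbb R^d\to\mathbb R$ and sends $B$ symbols. We put $f_t=\frac1N\sum_pf_t^{(p)}$. The losses may be fixed or random, but are independent of the seed. We write $\Delta\phi=\tr\nabla^2\phi$.

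\subsection{Armijo Step-Size Search}
Fix $\sigma,\rho\in(0,1)$ and $\alpha_{\max}>0$. For a loss $h$ and a point $x$, the search returns the largest $\alpha\in\{\alpha_{\max}\rho^i:i\ge0\}$ with
\[
h(x-\alpha\nabla h(x))\le h(x)-\sigma\alpha\norm{\nabla h(x)}^2 .
\]
If $h$ is $L$-smooth, every $\alpha\le2(1-\sigma)/L$ passes this test. Hence
\begin{equation}\label{eq:armijo}
\sigma\alpha\norm{\nabla h(x)}^2\le h(x)-\min h,\qquad
\alpha\ge\alpha_{\min}\triangleq\min\Big\{\alpha_{\max},\frac{2\rho(1-\sigma)}L\Big\}.
\end{equation}

\subsection{Compression Operators}
To sketch $U\in\mathbb R^d$, draw fresh independent $g_1,\dots,g_K\sim\mathcal N(0,I_d)$ from the seed. We use two known unbiased estimators.

The \emph{linear encoder} \cite{core} sends the $K$ real numbers $\ip{g_l}U$. The estimate is
\[
\hat U=\frac1K\sum_{l=1}^K\ip{g_l}Ug_l .
\]
The average of the workers' messages is the message of their average vector, so this encoder can be used for any $N$. For it we set $\delta=0$.

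The \emph{binary encoder} (cf.\ \cite{plan}) is used for $N=1$. Given a radius $R$, set $\delta=R/\sqrt{BT}$. Round $\norm U$ at random to an adjacent multiple $\nu$ of $\delta$, with $E[\nu]=\norm U$. Send the integer $\nu/\delta$ as a header, followed by $K$ signs. The estimate is
\[
\hat U=\sqrt{\frac\pi2}\,\frac\nu K\sum_{l=1}^K\sign(\ip{g_l}U)\,g_l .
\]
A symbol means a real number for the first encoder and a bit for the second.

\subsection{Definitions}
\begin{definition}[Interpolation]
The losses satisfy interpolation at $x^*$ if $x^*$ minimizes every $f_t^{(p)}$.
\end{definition}
\begin{definition}[Rank and Width]
A loss $h$ has rank at most $r$ if $h(x)=h(Px)$ for an orthogonal projection $P$ of rank at most $r$. Its width is $E[\sup_g\ip g\xi]$, where $\xi\sim\mathcal N(0,I_d)$ and $g$ ranges over all subgradients of $h$ at all points.
\end{definition}
A linear model $h(x)=\ell(\ip vx)$ has rank at most one, whatever $\ell$ and $v$ are. A $G$-Lipschitz loss of rank $r$ has width at most $G\sqrt r$. Width can be much smaller than rank suggests: the softmax loss with $m$ classes and a unit feature vector has width at most $\sqrt{2\ln m}$.

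\section{Compressed SGD with Hierarchical Error Feedback}

\subsection{Dyadic Blocks with Scaling}
Let $u_t$ be the step that uncompressed SGD would subtract in round $t$. If each $u_t$ is sketched once, the errors accumulate. We therefore sketch sums over longer and longer periods, and let each new sketch replace the shorter ones that it covers.

A \emph{block} of level $j\in\{0,\dots,J-1\}$ is a set $I=\{(i-1)2^j+1,\dots,i2^j\}\subseteq\{1,\dots,T\}$. Put $U_I=\sum_{t\in I}u_t$. Let $D\ge1$ be the least power of two with $BD\ge16J^2$, so that
\begin{equation}\label{eq:D}
D\le\max\{1,32J^2/B\}.
\end{equation}
Every block with $|I|\ge D$ is sketched when it ends, with $K_I=\lceil B|I|/(2J)\rceil$ Gaussian vectors. Its message is sent during the next $|I|$ rounds. Lemma~\ref{lem:schedule} shows how these messages share the link. Such a block is \emph{delivered} at time $t$ if $t>\max I+|I|$. Let $\mathcal D_t$ be the family of maximal delivered blocks. These blocks are disjoint.

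The error of a sketch has variance of order $\norm{U_I}^2/K_I$ in any fixed direction. This is large when the updates in $I$ are aligned. To pay for it, we weight the update of round $s$, as seen from round $t$, by
\begin{equation}\label{eq:c}
c(s,t)=1+\frac1J\,\#\{\text{blocks containing both $s$ and $t$}\}\in[1,2].
\end{equation}
These weights satisfy
\begin{equation}\label{eq:energy}
\sum_{s,t=1}^Tc(s,t)\ip{u_s}{u_t}=\Big\lVert\sum_tu_t\Big\rVert^2+\frac1J\sum_I\norm{U_I}^2 ,
\end{equation}
where $I$ runs over all blocks. The last term enters the regret with a negative sign. Aligned updates thus earn a gain of the same form as the cost of sketching them.

If $t\notin I$, every block that contains $t$ and meets $I$ contains $I$. Hence $c(s,t)$ is constant over $s\in I$, and we call this value $c(I,t)$.

\subsection{Hierarchical Error Feedback with Scaling (HEFS)}
\begin{algorithm}[H]
\caption{HEFS}
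\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State $x_t=x_1-\sum_{I\in\mathcal D_t}c(I,t)\,\hat U_I$
\State Worker $p$ computes $u_t^{(p)}=\eta_t^{(p)}\nabla f_t^{(p)}(x_t)$, using a subgradient if necessary
\State For each block $I$ with $\max I=t$ and $|I|\ge D$, worker $p$ encodes $\sum_{s\in I}u_s^{(p)}$
\State Each worker sends the $B$ symbols scheduled for round $t$
\State For each completed block $I$, the server averages the messages and decodes $\hat U_I$
\EndFor
\end{algorithmic}
\end{algorithm}
Here $u_t=\frac1N\sum_pu_t^{(p)}$. The workers can reconstruct $x_t$ from the averaged messages, so the downlink also carries $B$ symbols per round. Each party stores $O(J)$ vectors and performs $O(d(B+J))$ additional operations per round on average.

\subsection{Convergence Analysis}
We begin with the step-size rule of \cite{smv}. Worker $p$ runs the Armijo search on $f_t^{(p)}$ at $x_t$, obtains $\alpha_t^{(p)}$, and sets $\eta_t^{(p)}=a\alpha_t^{(p)}$. All proofs are in the Appendix.

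\begin{theorem}[HEFS convex, Armijo step-sizes]\label{thm:armijo}
Let the losses be convex and $L$-smooth, and satisfy interpolation at $x^*$, with $E[\norm{x_1-x^*}^2]\le R^2$. Suppose that each $f_t^{(p)}$ either has rank at most $r$, or is $C^2$ with $\sigma\alpha_{\max}\Delta f_t^{(p)}\le r$ everywhere. If
\[
0<a\le\frac{\sigma}{512\,\Gamma},
\]
then HEFS with either encoder satisfies
\begin{equation}
E[\Reg(x^*)]\le\frac{4R^2}{a\,\alpha_{\min}}.
\end{equation}
With the binary encoder, all rounds use at most $B$ bits with probability at least $1-1/T$, and the expected total is at most $BT+O(\log(BT))$ bits.
\end{theorem}

For fixed $\sigma,\rho$, for $\alpha_{\max}\ge1/L$ and for the largest admissible $a$, the regret is $O(\Gamma LR^2)$.

\begin{remark}
The convex result in \cite{smv} needs $a<\sigma k/(2d-k)$. For linear models, our condition involves only $\sigma$, $B$ and $T$. With the linear encoder, no property of the data has to be known.
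\end{remark}

\begin{theorem}[HEFS strongly convex]\label{thm:strong}
In Theorem~\ref{thm:armijo}, let the rounds be i.i.d., and let $f=E[f_t]$ be $\mu$-strongly convex. Suppose that $T\ge16/(a\alpha_{\min}\mu)$. Use the linear encoder, and restart from the average iterate every $T$ rounds. Then the point $\bar x^{(m)}$ obtained after $m$ runs satisfies
\[
E[\norm{\bar x^{(m)}-x^*}^2]\le2^{-m}\norm{x_1-x^*}^2 .
\]
\end{theorem}

The next result needs neither smoothness nor interpolation.

\begin{theorem}[HEFS non-smooth]\label{thm:lip}
Let every loss be convex and $G$-Lipschitz, with width at most $G\sqrt r$. Use either encoder and the constant step-size $\eta=R/(13G\sqrt{T\Gamma})$. Then, for every fixed loss sequence and every $x^*$ with $\norm{x_1-x^*}\le R$,
\begin{equation}
E[\Reg(x^*)]\le27RG\sqrt{T\Gamma}.
\end{equation}
The binary encoder never uses more than $B$ bits in a round.
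\end{theorem}

\section{Necessity of the Bit Rate and of Scaling}

\subsection{The Necessity of $\log^2T$ Bits}
Consider any protocol with one worker. The message of round $t$ may be any function of the seed and of the entire losses $f_1,\dots,f_t$. It is taken from a prefix-free binary code, which may depend on the seed and on earlier messages. The iterate $x_t$ may be any function of the seed and the messages before round $t$. Private randomness can be included in the seed. We constrain only the expected total length, so bits may be sent in bursts.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $R,G,L>0$, let $r\le B\sqrt T$ be a positive integer, and let $d\ge4000rT$. There are two random sequences of convex losses of rank at most $r$ on which every protocol of expected total length at most $BT$ satisfies the following.
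\begin{enumerate}
\item[(a)] The first has $G$-Lipschitz losses and a comparator with $\norm{x^*}\le R$, and $E[\Reg(x^*)]\ge c_0RG\sqrt{T\Gamma}$.
\item[(b)] The second has $L$-smooth least-squares losses that satisfy interpolation at $x^*$, with $E[\norm{x^*}^2]\le R^2$, and $E[\Reg(x^*)]\ge c_0LR^2\Gamma$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:lip}, and part (b) matches Theorem~\ref{thm:armijo}. In this range of $r$ and $d$, the minimax regret for Lipschitz losses of rank $r$ is therefore
\begin{equation}
\Theta\bigg(RG\sqrt{T\Big(1+\frac{r\log^2T}B\Big)}\bigg).
\end{equation}

In the hard instance, each feature vector contains every earlier hidden direction, with a weight inversely proportional to its age. The comparator collects the sum of these weights, which is logarithmic. By Hilbert's inequality, one transmitted bit is worth only a constant to the server, summed over all later rounds.

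\subsection{The Necessity of Scaling}
Setting $c\equiv1$ makes $x_t$ an unbiased estimate of a slightly delayed SGD iterate. This natural choice fails for every constant step-size.

\begin{proposition}\label{prop:scaling}
Fix $B$, and let $d\ge T+1$ and $x_1=0$. Run HEFS with the binary encoder, with $c\equiv1$, and with any constant step-size $\eta>0$, which may depend on $T$. Then some sequence of convex $\sqrt2$-Lipschitz losses of rank at most two, and some $\norm{x^*}\le1$, give $E[\Reg(x^*)]=\Omega(T^{3/4})$ as $T\to\infty$.
\end{proposition}

\section{Conclusion}
The communication needed to keep the regret of SGD is governed by the rank of one sample's loss and by the horizon. In high dimension it is $\Theta(r\log^2T)$ bits per round, and at that rate Armijo step-sizes need only a constant scaling factor.

These results concern convex losses that are independent of the shared seed, and unconstrained iterates. With several workers our upper bounds count real numbers. The lower bound uses a correlated stream, and does not settle whether i.i.d.\ data require the factor $\log^2T$. That question, the sharp rate for $d\ll rT$, and non-convex losses are left for future work.

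\begin{thebibliography}{99}
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li and D. Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' Interspeech, 2014.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier and M. Jaggi, ``Sparsified SGD with memory,'' NeurIPS, 2018.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' ICML, 2019.
\bibitem{gao} Y. Gao, A. Rodomanov, J. Rack and S. U. Stich, ``Accelerated distributed optimization with compression and error feedback,'' arXiv:2503.08427, 2025.
\bibitem{thomsen} D. Berg Thomsen, A. Taylor and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
\bibitem{smv} A. M. Subramaniam, A. Magesh and V. V. Veeravalli, ``Adaptive step-size methods for compressed SGD,'' arXiv:2207.10046, 2022.
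\bibitem{vaswani} S. Vaswani et al., ``Painless stochastic gradient: Interpolation, line-search, and convergence rates,'' NeurIPS, 2019.
\bibitem{ratq} P. Mayekar and H. Tyagi, ``RATQ: A universal fixed-length quantizer for stochastic optimization,'' AISTATS, 2020.
\bibitem{acmt} J. Acharya, C. Canonne, P. Mayekar and H. Tyagi, ``Information-constrained optimization: Can adaptive processing of gradients help?'' NeurIPS, 2021.
\bibitem{hoeven} D. van der Hoeven, H. Hadiji and T. van Erven, ``Distributed online learning for joint regret with communication constraints,'' ALT, 2022.
\bibitem{core} P. Yue et al., ``CORE: Common random reconstruction for distributed optimization with provable low communication complexity,'' arXiv:2309.13307, 2023.
\bibitem{omiya} G. Omiya, P.-L. Poirion and A. Takeda, ``Randomized subspace Nesterov accelerated gradient,'' arXiv:2605.00740, 2026.
\bibitem{adfs} J. Acharya, C. De Sa, D. Foster and K. Sridharan, ``Distributed learning with sublinear communication,'' ICML, 2019.
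\bibitem{ivkin} N. Ivkin et al., ``Communication-efficient distributed SGD with sketching,'' NeurIPS, 2019.
\bibitem{fetch} D. Rothchild et al., ``FetchSGD: Communication-efficient federated learning with sketching,'' ICML, 2020.
\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi and G. Rothblum, ``Differential privacy under continual observation,'' STOC, 2010.
\bibitem{chan} T.-H. H. Chan, E. Shi and D. Song, ``Private and continual release of statistics,'' ACM Trans. Inf. Syst. Secur., vol. 14, 2011.
\bibitem{kairouz} P. Kairouz et al., ``Practical and private (deep) learning without sampling or shuffling,'' ICML, 2021.
\bibitem{kp} S. Kwapie\'n and A. Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' Studia Math., vol. 34, 1970.
\bibitem{plan} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' IEEE Trans. Inf. Theory, vol. 59, 2013.
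\bibitem{hlp} G. H. Hardy, J. E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952, Ch. IX.
\end{thebibliography}

\begin{center}{\huge Appendix}\end{center}

\section{Mathematical Preliminaries}

\begin{lemma}\label{lem:schedule}
All messages can be sent on time with $B$ symbols per round. For the binary encoder this holds provided that $\norm{U_I}\le RT$ for every block.
\end{lemma}
\begin{proof}
Divide time into frames of $D$ rounds. In each frame reserve $\lfloor BD/J\rfloor$ symbols for each level. Blocks of one level have disjoint transmission periods, and each period consists of whole frames.

Put $b=B|I|/J\ge16J$. Block $I$ receives at least $b(1-J/(BD))\ge15b/16$ symbols, whereas $K_I\le b/2+1\le9b/16$. At least $3b/8$ symbols remain for the header. Since also $b\ge B/J$, we have $b\ge4\sqrt B$, and so $3b/8\ge4J+\sqrt B/2$. The header thus has at least $T^3\sqrt B$ possible words. This suffices for all integers up to $T^{3/2}\sqrt B+1$, together with one escape word.
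\end{proof}
If a header is too large, the worker sends the escape word and appends the integer in a prefix-free code of logarithmic length, exceeding the budget in that round. The estimate $\hat U_I$ is therefore always the one defined in the main text.

\begin{lemma}\label{lem:sketch}
Let $\phi$ be convex and $C^2$, with $\Delta\phi\le\tau$. For either encoder, any fixed $U,y\in\mathbb R^d$ and any $|c|\le2$,
\[
E[\phi(y+c(\hat U-U))]\le\phi(y)+2\tau\Big(\frac{3\norm U^2}K+\delta^2\Big).
\]
\end{lemma}
\begin{proof}
The case $U=0$ is trivial, so let $e=U/\norm U$. Condition on the numbers $\ip{g_l}e$, and on $\nu$ in the binary case. Then $\hat U=Ae+\sqrt V\xi$, where $A$ and $V$ are fixed and $\xi$ is standard Gaussian on $e^\perp$. For both encoders $E[A]=\norm U$.

For the linear encoder, $A=\norm U\chi_K^2/K$ and $V=\norm U^2\chi_K^2/K^2$. Hence $\mathrm{Var}(A)+E[V]=3\norm U^2/K$. For the binary encoder, $A=\sqrt{\pi/2}\,(\nu/K)\sum_l|\ip{g_l}e|$ and $V=\pi\nu^2/(2K)$. Since $\mathrm{Var}(\nu)\le\delta^2/4$,
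\[
\mathrm{Var}(A)+E[V]=\mathrm{Var}(\nu)+\frac{(\pi-1)E[\nu^2]}K\le\frac{3\norm U^2}K+\delta^2 .
\]
By convexity, the trace of $\nabla^2\phi$ on any subspace is at most $\tau$. The heat equation on $e^\perp$ shows that adding $c\sqrt V\xi$ raises the mean of $\phi$ by at most $\tau c^2V/2$. Taylor's formula along $e$ shows that adding $c(A-E[A])e$ raises it by at most $\tau c^2\mathrm{Var}(A)/2$. Add the two bounds.
\end{proof}

\begin{lemma}[Hilbert's inequality \cite{hlp}]\label{lem:hilbert}
For real numbers $b_1,b_2,\dots$,
\[
\sum_{i\ge1}\Big(\sum_{j\ge1}\frac{|b_j|}{i+j-1}\Big)^2\le\pi^2\sum_{j\ge1}b_j^2 .
\]
\end{lemma}

The next lemma is a form of the standard entropy bound for conditional means.

\begin{lemma}\label{lem:info}
Let $Z$ be the concatenation of finitely many independent, uniformly random orthonormal $T$-frames in $\mathbb R^q$, where $q\ge2T$. For any discrete random variable $W$, with entropy $H(W)$ in nats,
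\[
E\big[\norm{E[Z\mid W]}^2\big]\le4H(W)/q .
\]
\end{lemma}
\begin{proof}
A uniform unit vector $z$ in $\mathbb R^n$ satisfies $E[e^{\ip\theta z}]\le e^{\norm\theta^2/(2n)}$, by comparison of even moments with those of a Gaussian. Given its predecessors, each frame vector is uniform on the unit sphere of a subspace of dimension at least $q/2$. Hence $E[e^{\ip\theta Z}]\le e^{\norm\theta^2/q}$.

Let $m=E[Z\mid W=w]$. Jensen's inequality gives $P(W=w)e^{\ip\theta m}\le e^{\norm\theta^2/q}$. With $\theta=qm/2$ this becomes $q\norm m^2/4\le-\ln P(W=w)$. Average over $w$.
\end{proof}

\section{Proofs for the HEFS Algorithm}

We condition on the loss sequence and on $x_1$, so that only the sketches are random. The sketch error present in $x_t$ is
\[
n_t\triangleq-\sum_{I\in\mathcal D_t}c(I,t)(\hat U_I-U_I).
\]
In all our applications $\norm{u_t}$ is bounded by an affine function of $\norm{x_t}$. By induction on $t$, all second moments below are finite. The three upper bounds follow from one lemma, which does not depend on how the step-sizes are chosen.

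\begin{lemma}\label{lem:key}
Let $\phi_1,\dots,\phi_T$ be non-random convex $C^2$ functions with $\Delta\phi_t\le B/(48J^2)$. For every $x^*$,
\begin{equation}\label{eq:key}
\sum_tE\big[\ip{u_t}{x_t-n_t-x^*}+\phi_t(n_t)-\phi_t(0)\big]
\le\frac{\norm{x_1-x^*}^2}2+\frac{BT\delta^2}{12}+4D\sum_tE[\norm{u_t}^2].
\end{equation}
\end{lemma}
\begin{proof}
Write $s\prec t$ if $s$ belongs to a block of $\mathcal D_t$. Then
\[
x_t-n_t=x_1-\sum_{s\prec t}c(s,t)u_s .
\]
The relation $s\prec t$ implies $s<t$. It holds whenever $t-s\ge2D$, because the block of length $D$ containing $s$ has then been delivered.

Compare $\sum_{s\prec t}c(s,t)\ip{u_s}{u_t}$ with one half of the left side of \eqref{eq:energy}. The missing diagonal contributes $\sum_t\norm{u_t}^2$. By Cauchy--Schwarz, the missing terms at each lag $1,\dots,2D-1$ contribute at most $2\sum_t\norm{u_t}^2$. With $U=\sum_tu_t$, we obtain
\[
\sum_{s\prec t}c(s,t)\ip{u_s}{u_t}\ge\frac{\norm U^2}2+\frac1{2J}\sum_I\norm{U_I}^2-4D\sum_t\norm{u_t}^2 .
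\]
Since $\ip U{x_1-x^*}-\norm U^2/2\le\norm{x_1-x^*}^2/2$, this gives
\begin{equation}\label{eq:signal}
\sum_t\ip{u_t}{x_t-n_t-x^*}\le\frac{\norm{x_1-x^*}^2}2+4D\sum_t\norm{u_t}^2-\frac1{2J}\sum_I\norm{U_I}^2 .
\end{equation}

Next let $\tau=B/(48J^2)$. The family $\mathcal D_t$ and its weights are deterministic. Order its blocks in time. The randomness used to sketch $I$ is independent of $U_I$ and of the errors of the earlier blocks, taken jointly. Applying Lemma~\ref{lem:sketch} successively,
\[
E[\phi_t(n_t)]-\phi_t(0)\le2\tau\sum_{I\in\mathcal D_t}\Big(\frac{6J\,E[\norm{U_I}^2]}{B|I|}+\delta^2\Big).
\]
A block of level $J-1$ is never delivered by time $T$. Any other block $I$ can belong to $\mathcal D_t$ only when $\max I+|I|<t\le\max I+3|I|$, since its parent is delivered after that. Thus each block occurs for at most $2|I|$ values of $t$. Using $\sum_I|I|=JT$,
\begin{equation}\label{eq:noise}
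\sum_t\big(E[\phi_t(n_t)]-\phi_t(0)\big)\le\frac{24\tau J}B\sum_IE[\norm{U_I}^2]+4\tau JT\delta^2
=\frac1{2J}\sum_IE[\norm{U_I}^2]+\frac{BT\delta^2}{12J}.
\end{equation}
Add \eqref{eq:noise} to the expectation of \eqref{eq:signal}. The block sums cancel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:armijo}}
\begin{proof}
Fix $t$ and $p$. Write $h=f_t^{(p)}$, $\alpha=\alpha_t^{(p)}$, $g=\nabla h(x_t)$ and $e=h(x_t)-h(x^*)\ge0$. We claim that there is a non-random convex $C^2$ function $\psi$, with $\psi(0)=0$ and $\Delta\psi\le r/\sigma$, such that
\begin{equation}\label{eq:sample}
\alpha\ip g{x_t-n-x^*}+\psi(n)\ge\alpha e/2\qquad\text{for all }n .
\end{equation}
If $h$ has rank at most $r$, take $\psi(n)=\norm{Pn}^2/(2\sigma)$. Convexity gives $\ip g{x_t-x^*}\ge e$. Since $g=Pg$, \eqref{eq:armijo} gives
\[
\alpha\ip gn\le\tfrac\sigma2\alpha^2\norm g^2+\psi(n)\le\alpha e/2+\psi(n).
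\]
In the other case take $\psi(n)=\alpha_{\max}(h(x^*+n)-h(x^*))\ge0$. Convexity gives
\[
\alpha\ip g{x_t-n-x^*}\ge\alpha\big(h(x_t)-h(x^*+n)\big)\ge\alpha e-\psi(n).
\]
This proves \eqref{eq:sample}.

Let $\phi_t$ be $a$ times the average of $\psi$ over the workers, and let $F_t$ be the average of $\alpha e$. Then $\Delta\phi_t\le ar/\sigma\le B/(48J^2)$. By Jensen's inequality and \eqref{eq:armijo}, $\norm{u_t}^2\le a^2F_t/\sigma$. Lemma~\ref{lem:key} now yields
\[
\Big(\frac a2-\frac{4Da^2}\sigma\Big)\sum_tE[F_t]\le\frac{\norm{x_1-x^*}^2}2+\frac{R^2}{12}.
\]
By \eqref{eq:D}, $D\le32\Gamma$, so the coefficient on the left is at least $a/4$. Averaging over the loss sequence and $x_1$ gives $\sum_tE[F_t]\le4R^2/a$. The regret bound follows from $F_t\ge\alpha_{\min}(f_t(x_t)-f_t(x^*))$.

For the bit count, let $X=\sum_t\norm{u_t}^2/(TR^2)$. Then $E[X]\le4a/(\sigma T)\le1/T$, and $\norm{U_I}\le RT\sqrt X$ for all $I$. By Lemma~\ref{lem:schedule}, an escape requires $X>1$, which has probability at most $1/T$. On that event each of the at most $2T$ headers needs $O(X\log(BT))$ extra bits. The expected excess is therefore $O(\log(BT))$.
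\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
\begin{proof}
The iterate $x_t$ is independent of $f_t$. By strong convexity, Jensen's inequality and Theorem~\ref{thm:armijo}, one run satisfies
\[
E[\norm{\bar x-x^*}^2]\le\frac{2E[\Reg(x^*)]}{\mu T}\le\frac{8E[\norm{x_1-x^*}^2]}{a\alpha_{\min}\mu T}\le\frac12E[\norm{x_1-x^*}^2].
\]
Apply this to each run in turn.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}
\begin{proof}
For each worker, consider $n\mapsto\sup_g\ip gn$, the supremum being over all subgradients of $f_t^{(p)}$. Let $h_t$ be the average of these functions. It is sublinear and Lipschitz, $\ip{u_t}n\le\eta h_t(n)$ for all $n$, and $E[h_t(\xi)]\le G\sqrt r$ for $\xi\sim\mathcal N(0,I_d)$. Define
\[
\phi_t(n)=\eta E[h_t(n+\epsilon\xi)],\qquad\epsilon=48J^2\eta G\sqrt r/B .
\]
This function is smooth and convex. Jensen's inequality gives $\phi_t\ge\eta h_t$, and $\phi_t(0)\le\eta\epsilon G\sqrt r$. Sublinearity implies $\ip{\nabla h_t(y)}\xi\le h_t(\xi)$ wherever the gradient exists. Gaussian integration by parts therefore gives
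\[
\Delta\phi_t(n)=\frac\eta\epsilon E[\ip{\nabla h_t(n+\epsilon\xi)}\xi]\le\frac{\eta G\sqrt r}\epsilon=\frac B{48J^2}.
\]
By convexity, $\eta(f_t(x_t)-f_t(x^*))\le\ip{u_t}{x_t-n_t-x^*}+\phi_t(n_t)$. Lemma~\ref{lem:key} and \eqref{eq:D} give
\[
\eta E[\Reg(x^*)]\le R^2+\eta^2G^2T\Big(4D+\frac{48rJ^2}B\Big)\le R^2+176\,\eta^2G^2T\Gamma .
\]
Substitute $\eta$ and use $13+176/13<27$. Finally, $\norm{U_I}\le\eta GT\le RT$, so Lemma~\ref{lem:schedule} always applies.
\end{proof}

\section{Proofs of the Necessity Results}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Rescaling $x$ and the losses changes neither ranks nor message lengths. It therefore suffices to treat one convenient choice of $R,G,L$ in each part.

\emph{Step 1: The instance.} Let $\lambda=r/B$ and $q=56^2T$. Put
\[
h_m=\frac{\sqrt\lambda}{m+\lambda}\quad(m\ge1),\qquad y_t=1+\sum_{m=1}^{t-1}h_m .
\]
Comparison with integrals gives $\sum_mh_m^2\le1$. Since $\lambda\le\sqrt T$, it also gives
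\begin{equation}\label{eq:Y}
Y\triangleq y_{T/2+1}\ge1+\sqrt\lambda\,\ln\Big(1+\frac T{2(1+\lambda)}\Big)
\ge1+\sqrt\lambda\,\ln\Big(1+\frac{\sqrt T}4\Big)\ge\frac{\sqrt\Gamma}{12}.
\end{equation}
The last step uses $\ln(1+\sqrt T/4)\ge\frac14\ln\sqrt T\ge J/12$.

Draw independently a uniform orthonormal frame $z_1,\dots,z_T$ in $\mathbb R^q$, vectors $\zeta_t$ uniform on $\{\pm q^{-1/2}\}^q$, and uniform signs $\epsilon_t$. With $e_t$ the standard basis of $\mathbb R^T$, define
\[
m_t=\sum_{s<t}h_{t-s}z_s,\qquad v_t=(m_t+\zeta_t,\ \epsilon_te_t)\in\mathbb R^q\times\mathbb R^T .
\]
Then $\norm{v_t}\le3$. Let $z=\sum_sz_s$, so that $\norm z^2=T$ and $\ip{m_t}z=y_t-1$. The two points
\[
x^\circ=\big(z,(\epsilon_t)_t\big),\qquad x^\bullet=\big(z,(\epsilon_t(1-\ip{\zeta_t}z))_t\big)
\]
satisfy
\begin{equation}\label{eq:comp}
\norm{x^\circ}^2=2T,\quad E|\ip{v_t}{x^\circ}-y_t|\le\sqrt{T/q}=\tfrac1{56},\qquad
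E[\norm{x^\bullet}^2]\le3T,\quad\ip{v_t}{x^\bullet}=y_t .
\end{equation}
Place $r$ independent copies, indexed by $l$, on disjoint sets of coordinates. This uses $r(q+T)\le d$ coordinates. The losses for parts (a) and (b) are, respectively,
\[
f_t(x)=\frac1{3\sqrt r}\sum_{l=1}^r|\ip{v_t^l}x-y_t|,\qquad
f_t(x)=\frac1{18}\sum_{l=1}^r(\ip{v_t^l}x-y_t)^2 .
\]
The first is $1$-Lipschitz, the second is $1$-smooth, and both have rank at most $r$.

\emph{Step 2: The server knows little about $m_t$.} Let $\mathcal F_n$ be generated by the seed and the first $n$ messages. In one copy, put
\[
\bar m_t=E[m_t\mid\mathcal F_{t-1}],\qquad
M_{n,s}=E[z_s\mid\mathcal F_n]-E[z_s\mid\mathcal F_{n-1}].
\]
For $s>n$, the vector $z_s$ has mean zero given the seed and $f_1,\dots,f_n$. Thus $M_{n,s}=0$ for $s>n$, and
\[
\bar m_t=\sum_{n<t}\ \sum_{s\le n}h_{t-s}M_{n,s}.
\]
Martingale increments with different $n$ are orthogonal. For fixed $n$, use $h_{t-s}\le\sqrt\lambda/(t-s)$ and Lemma~\ref{lem:hilbert}, with $i=t-n$ and $j=n-s+1$. This gives
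\begin{align*}
\sum_tE[\norm{\bar m_t}^2]
&=\sum_nE\Big[\sum_{t>n}\Big\lVert\sum_{s\le n}h_{t-s}M_{n,s}\Big\rVert^2\Big]\\
&\le\pi^2\lambda\sum_{n,s}E[\norm{M_{n,s}}^2]
=\pi^2\lambda\sum_sE\big[\norm{E[z_s\mid\mathcal F_T]}^2\big].
\end{align*}
Given the seed, the complete transcripts form a prefix-free code. Their conditional entropy is therefore at most $BT\ln2$ nats. Sum over the copies, and apply Lemma~\ref{lem:info} conditionally on the seed:
\begin{equation}\label{eq:snr}
\sum_{l,t}q\,E[\norm{\bar m_t^l}^2]\le4\pi^2(\ln2)\lambda BT\le28\,rT .
\end{equation}

\emph{Step 3: The residuals are large.} Fix a copy and a round. Let $w$ be the $\mathbb R^q$ part of $x_t$ in that copy, and put
\[
\varrho=E\big[\,|\ip{v_t}{x_t}-y_t|\ \big|\ \mathcal F_{t-1}\big].
\]
The variables $\zeta_t$ and $\epsilon_t$ are symmetric, and independent of $(\mathcal F_{t-1},m_t)$. Jensen's inequality gives $\varrho\ge y_t-\norm{\bar m_t}\norm w$. Symmetry of $\zeta_t$ gives
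\[
\varrho\ge E_\zeta|\ip{\zeta_t}w|\ge\norm w/\sqrt{3q}.
\]
The last step is H\"older's inequality, together with $E[X^4]\le3(E[X^2])^2$ for Rademacher sums. Eliminating $\norm w$, we get
\[
\varrho\ge\frac{y_t}{1+\sqrt{3q}\,\norm{\bar m_t}} .
\]
Consider the $rT/2$ pairs $(l,t)$ with $t>T/2$. For these, $y_t\ge Y$. By \eqref{eq:snr}, the average of $\sqrt{3q}\,E\norm{\bar m_t^l}$ over these pairs is at most $\sqrt{168}<13$. Convexity of $s\mapsto1/(1+s)$ now gives
\begin{equation}\label{eq:res}
\sum_l\sum_{t>T/2}E|\ip{v_t^l}{x_t}-y_t|\ge\frac{rT}2\cdot\frac Y{14}.
\end{equation}

\emph{Step 4: The regret.} For (a), let $x^*$ consist of the $r$ copies of $x^\circ$, and let $R=\sqrt{2rT}$. By \eqref{eq:comp}, \eqref{eq:res} and $Y\ge1$,
\[
E[\Reg(x^*)]\ge\frac{rT}{3\sqrt r}\Big(\frac Y{28}-\frac1{56}\Big)\ge\frac{R\sqrt T\,Y}{168\sqrt2}.
\]
For (b), let $x^*$ consist of the copies of $x^\bullet$, and let $R^2=3rT$. Every loss vanishes at $x^*$. By \eqref{eq:res} and Cauchy--Schwarz,
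\[
E[\Reg(x^*)]\ge\frac1{18}\cdot\frac{rT}2\Big(\frac Y{14}\Big)^2=\frac{R^2Y^2}{108\cdot196}.
\]
Both claims follow from \eqref{eq:Y}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scaling}}
\begin{proof}
Let $e_0,\dots,e_T$ be orthonormal. Since $D=O(\log^2T)$, we may assume $D\le T/4$.

Suppose first that $\eta\le T^{-3/4}$. Take $f_t(x)=|\ip{e_0}x-1|$ and $x^*=e_0$. The sketches are unbiased, so $E[\ip{e_0}{x_t}]\le\eta t$. Each round with $t\le T^{3/4}/2$ therefore has expected loss at least $1/2$.

Now suppose that $\eta>T^{-3/4}$. Let $\epsilon_t=1$ for $t\le T/2$ and $\epsilon_t=-1$ otherwise. Take
\[
f_t(x)=\epsilon_t\ip{e_0}x+|\ip{e_t}x|,\qquad x^*=0 .
\]
Since $\sum_{s<t}\epsilon_s\epsilon_t=-T/2$, the linear terms have total expectation
\[
-\eta\sum_{s\prec t}\epsilon_s\epsilon_t\ge-2D\eta T .
\]
For $t>T/2$, the earliest block of $\mathcal D_t$ is $I=\{1,\dots,T/4\}$. It has $\norm{U_I}\ge\eta T/4$ and $K_I\le BT$. All updates before round $t$ are orthogonal to $e_t$. Hence $\ip{e_t}{x_t}$ is a sum of martingale differences, the first of which is $-\ip{e_t}{\hat U_I}$. Given $U_I$ and $\nu$, this first term is a centered Gaussian of variance $\pi\nu^2/(2K_I)$. By Jensen's inequality,
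\[
E|\ip{e_t}{x_t}|\ge\frac{E\norm{U_I}}{\sqrt{K_I}}\ge\frac\eta4\sqrt{\frac TB}.
\]
Therefore $E[\Reg(0)]\ge\eta T\big(\frac18\sqrt{T/B}-2D\big)=\Omega(T^{3/4})$.
\end{proof}

\end{document}
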